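\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Hel}{\mathsf{H}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Beta}{Beta}

\title{Estimating the Division Kernel of a Size-Structured Population from Noisy Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cells divide at rate $R$, accumulate a toxicity at speed $\alpha$, and share it between their daughters according to a symmetric density $h$. With exact data on $[0,T]$, Hoang estimated $h$ at a rate exponential in $T$. We determine what remains of this rate when the genealogy and the division times are observed but the toxicities carry Gaussian errors of a fixed level $\sigma$. The parameters $R,\alpha,\sigma$ are known, and $h$ lies in a periodic Sobolev ball of smoothness $\beta$ and radius $L$. Under continuous monitoring in white noise, the minimax mean integrated squared error is equivalent to $L^2(384\sigma^2/(\alpha^2RT^4))^\beta$. When cells are measured only at divisions and $\beta$ is an integer, the rate depends on the radius: it is $(\log T/T^4)^\beta$ for $L\le L_\beta$ and $T^{-3\beta}$ for $L>L_\beta$, where $L_\beta$ is the Sobolev seminorm of the $\Beta(\beta+1,\beta+1)$ density. All three rates are faster than the rate $T^{-\beta}$ of Gaussian deconvolution with $e^{RT}$ observations.
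\end{abstract}

\section{Introduction}

Unequal inheritance of damage is one of the mechanisms proposed for the aging of unicellular organisms (see Stewart \textit{et al.} \cite{Stewart}). Hoang \cite{Hoang} studied it in the following model. Each cell contains a toxicity which grows at speed $\alpha>0$. The cell divides at rate $R>0$, and its daughters receive fractions $\Gamma$ and $1-\Gamma$ of the toxicity. The density $h$ of $\Gamma$ is the division kernel. If the population is observed exactly on $[0,T]$, about $e^{RT}$ independent copies of $\Gamma$ can be read from the data. For kernels of H\"older smoothness $\beta$, Hoang's adaptive estimator has a MISE (Mean Integrated Squared Error) of order $\exp(-\frac{2\beta}{2\beta+1}RT)$, up to a power of $T$ when there is one ancestor, and this exponent is optimal.

Statistics on genealogical trees have also been developed by Doumic \textit{et al.} \cite{DHKR}, Hoffmann and Olivier \cite{HO} and Bitseki Penda \textit{et al.} \cite{BHO}, for exactly observed traits. Without the genealogy, the kernel can be recovered from a limiting size profile, see Doumic \textit{et al.} \cite{DET} and Hoang \textit{et al.} \cite{HPRT}. For fragmentation chains, Hoffmann and Krell \cite{HK} allow measurement errors whose level tends to zero. Time-lapse experiments, however, give a genealogy together with noisy sizes (see Doumic and Hoffmann \cite{DH}), and the noise does not decrease as the experiment goes on. We are not aware of a minimax result for the division kernel in this situation.

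Here we keep the model and the complete genealogy of \cite{Hoang}, and add Gaussian noise of fixed level $\sigma$ to the toxicities. Deconvolution theory (Carroll and Hall \cite{CH}, Fan \cite{Fan}, Efromovich \cite{Efro}) suggests a MISE of order $(\log n)^{-\beta}$ with $n=e^{RT}$, that is $T^{-\beta}$. We prove that the exponential rate is indeed lost for every $\sigma>0$, but that $T^{-\beta}$ is not the answer. For known $R,\alpha,\sigma$, the minimax MISE on the periodic Sobolev ball of radius $L$ is as follows.
\begin{itemize}
\item If all cells are monitored continuously in white noise, it is equivalent to
\[
L^2\Big(\frac{384\,\sigma^2}{\alpha^2R\,T^4}\Big)^\beta
\]
for all $\beta,L>0$. One estimator attains this without knowing $\beta$ or $L$.
\item If cells are measured only at divisions and $\beta$ is an integer, it is of order $(\log T/T^4)^\beta$ up to an explicit critical radius, and of order $T^{-3\beta}$ beyond it.
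\end{itemize}

Both results come from aging. A few cells reach a toxicity of order $T$, and their division shows $\Gamma$ magnified by a factor $T$. This gives the rate $T^{-3\beta}$. If moreover $h$ has polynomial mass near $0$ and $1$, a few lineages keep almost all of this toxicity for about $T/\log T$ generations, so that the same quantity is measured again at each of them. Very asymmetric divisions then replace continuous monitoring, up to a logarithm. The critical radius is the one beyond which the ball contains kernels that forbid such divisions.

Deconvolution with errors of unequal variances is treated by Delaigle and Meister \cite{DM}, for independent observations with known error laws. Our data are not of this form, since each fraction affects all later measurements in its subtree through other unobserved fractions. For the lower bounds we use two hypotheses which differ at one high frequency, as is usual when the bias dominates (see Butucea and Tsybakov \cite{BT}). We pass from one to the other a generation at a time, and control each step with the tagged fragment of fragmentation theory \cite{Bertoin}. For the upper bound $(\log T/T^4)^\beta$ we use the descendants of a cell as a measuring device. Its response depends on $h$ and is estimated from the data, in the spirit of Neumann \cite{Neumann}. The two-constants theorem shows that this response is not too small at high frequencies.

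Section 2 presents the model, the estimators and the main results, Theorems \ref{th:up}, \ref{th:low} and \ref{th:radius}. Section 3 gives examples and the limits of the results. Section 4 contains the proofs.

\bigskip
\textbf{Notation}\quad We write $\|\cdot\|_p$ for the $\mathbb L^p$ norm, $\star$ for convolution and $f^*(y)=\int f(x)e^{iyx}dx$. The letter $Z$ denotes a standard Gaussian variable. Constants $c,C>0$ may change from line to line. They may depend on the fixed parameters, but not on $T$ or on the unknown kernel. Inequalities involving $T$ are meant for $T$ large enough, uniformly in the same sense. We write $a_T\asymp b_T$ if $c\,b_T\le a_T\le C\,b_T$.

\section{Microscopic model and estimators of $h$}

\subsection{The model}

Cells are labelled by the finite words on $\{0,1\}$. The daughters of $u$ are $u0$ and $u1$, and $u0^j$ is $u$ followed by $j$ zeros. The generation of $u$ is $|u|$, and $w\succeq u$ means that $w$ is $u$ or a descendant of $u$.

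The lifetimes $\zeta_u$ are exponential with parameter $R$. The fractions $\Gamma_u$ have a density $h$ on $[0,1]$ which is symmetric, $h(\gamma)=h(1-\gamma)$. All these variables are independent. There is one ancestor, born at time $b_\emptyset=0$ with a fixed toxicity $\xi_\emptyset=x_0\ge0$. The cell $u$ is born at time $b_u$ with toxicity $\xi_u$, and divides at time $d_u$ with toxicity $S_u$, where
\[
d_u=b_u+\zeta_u=b_{u0}=b_{u1},\qquad S_u=\xi_u+\alpha\zeta_u,\qquad
\xi_{u0}=\Gamma_uS_u,\qquad \xi_{u1}=(1-\Gamma_u)S_u .
\]
Let $V_t=\{u:b_u\le t<d_u\}$ and $N_t=\#V_t$, and let $\F_t$ be the history of the population up to time $t$. A cell $u\in V_t$ has toxicity $X^u_t=\xi_u+\alpha(t-b_u)\le x_0+\alpha t$. The variable $N_t$ is geometric, and by \cite[Proposition 1]{Hoang}
\begin{equation}\label{eq:N}
\E[N_t]=e^{Rt},\qquad \E\Big[\frac1{N_t}\Big]=\frac{Rt\,e^{-Rt}}{1-e^{-Rt}}.
\end{equation}

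\begin{definition}
We observe the pairs $(u,d_u)$ with $d_u\le T$, and one of the following sets of measurements.
\begin{itemize}
\item[(M)] Continuous monitoring: $dY^u_t=X^u_t\,dt+\sigma\,dW^u_t$ for $t\le T$ and $u\in V_t$.
\item[(D)] Measurements at divisions: for each $u$ with $d_u\le T$,
\[
Y^-_u=S_u+\sigma\varepsilon^-_u,\qquad Y_{u0}=\xi_{u0}+\sigma\varepsilon_{u0},\qquad Y_{u1}=\xi_{u1}+\sigma\varepsilon_{u1}.
\]
\end{itemize}
The $W^u$ are standard Brownian motions and the $\varepsilon$'s are standard Gaussian variables, independent of each other and of the population. The parameters $R,\alpha,\sigma>0$ are known.
\end{definition}

For $\sigma=0$ both schemes would give the data of \cite{Hoang}.

\begin{definition}
Let $e_j(\gamma)=\sqrt2\cos(2\pi j\gamma)$. For a symmetric $f\in\mathbb L^2[0,1]$ and $\beta>0$, put $\theta_j(f)=\int_0^1fe_j$ and $|f|_\beta^2=\sum_{j\ge1}(2\pi j)^{2\beta}\theta_j(f)^2$. The Sobolev ball $\W(\beta,L)$ is the set of symmetric densities $h\in\mathbb L^2[0,1]$ with $|h|_\beta\le L$. For $a\ge2$, $\A(a)$ is the set of symmetric densities such that
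\[
\int_0^th(\gamma)d\gamma\ge t^a\qquad\text{for all }t\in(0,1/2].
\]
The minimax risk on a class $\mathcal C$ is $\Risk_T(\mathcal C)=\inf_{\hat h_T}\sup_{h\in\mathcal C}\E\|\hat h_T-h\|_2^2$, where the infimum is over all estimators in the scheme considered.
\end{definition}

For integer $\beta$, $|h|_\beta$ is the $\mathbb L^2[0,1]$ norm of the $\beta$-th weak derivative of the periodic extension of $h$.

\subsection{Influence of age}

The information on $\Gamma_u$ depends on the toxicity $S_u$ which is shared, and on how long each share stays concentrated in a few cells. We measure the second effect as follows.

\begin{definition}
For $w\succeq u$, let $p(u,w)$ be the product of the fractions inherited along the path from $u$ to $w$, with $p(u,u)=1$. The persistence of $u$ is
\[
Q_u=\sum_{w\succeq u}p(u,w)^2\mu_w,\qquad\text{where $\mu_w=\zeta_w$ in scheme (M) and $\mu_w=2$ in scheme (D).}
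\]
\end{definition}

\begin{proposition}\label{pr:age}
Let $0<r<R$ and $T\ge1$.
\begin{itemize}
\item[i)] If $\|h\|_\infty\le K$, then, with $C$ depending on $K$ and $r$,
\[
\E\sum_{u:\,d_u\le T}\exp\big(2rS_u/\alpha+R(T-d_u)\big)\le CT^2e^{RT}.
\]
\item[ii)] If $h\equiv1$, then $\E[e^{rQ_u}]\le(1-r/R)^{-3}$ in scheme (M), and $\E[T^{Q_u/2}]\le e^{3T}$ in scheme (D).
\item[iii)] If $h$ is supported in $[\epsilon,1-\epsilon]$ with $\epsilon>0$, then $Q_u\le2/\epsilon$ in scheme (D).
\end{itemize}
\end{proposition}

Our estimators need cells whose toxicity is known very accurately. A rapid series of divisions produces one, because it removes almost all the inherited toxicity. Throughout the paper,
\[
m=\lceil T^{1/3}\rceil,\qquad \delta=2^{-m}.
\]
Given a deterministic time $t_0\le T$ and $u\in V_{t_0}$, we say that $w=u0^m$ is \emph{rejuvenated} if $b_w\le t_0+\delta$.

\begin{proposition}\label{pr:young}
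Given $\F_{t_0}$, the cell $w=u0^m$ is rejuvenated with a known probability $p_*\ge\exp(-CT^{2/3})$. On this event, the conditional expectation of $\xi_w$ given $\F_{t_0}$ and all the lifetimes is at most $CT\delta$.
\end{proposition}

\subsection{Estimation of the division kernel}

\noindent\textbf{An estimator based on old cells}\\[4pt]
Take $t_0=2T/3-2$. Let $\mathcal O$ be the set of rejuvenated cells $w=u0^m$, $u\in V_{t_0}$, such that
\[
T/4\le\zeta_w\le T/4+1,\qquad \zeta_{w0}>T/12,\qquad\zeta_{w1}>T/12 .
\]
This set is known at time $T$. For a daughter $v$ of $w\in\mathcal O$, put
\[
\hat\xi_v=\frac{12}T\int_{b_v}^{b_v+T/12}dY^v_t-\frac{\alpha T}{24}\quad\text{in (M)},\qquad\qquad \hat\xi_v=Y_v\quad\text{in (D)}.
\]
The error $\hat\xi_v-\xi_v$ is centred Gaussian, with variance $\sigma_T^2=12\sigma^2/T$ in (M) and $\sigma_T^2=\sigma^2$ in (D). Set
\[
\tilde\Gamma_w=\frac12+\frac{\hat\xi_{w0}-\hat\xi_{w1}}{2\alpha\zeta_w},\qquad
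\tau_w^2=\frac{\sigma_T^2}{2\alpha^2\zeta_w^2},\qquad
\Omega_T^2=\frac{\alpha^2RT^3}{32\,\sigma_T^2}.
\]

\begin{definition}
Let $\hat h=1+\sum_j\hat\theta_je_j$, where the sum is over $j\ge1$ with $(2\pi j)^2\le(1-T^{-1/4})\Omega_T^2$, and
\[
\hat\theta_j=\frac{1}{\#\mathcal O}\sum_{w\in\mathcal O}e_j(\tilde\Gamma_w)\,e^{(2\pi j)^2\tau_w^2/2}\qquad(\hat\theta_j=0\text{ if $\mathcal O$ is empty}).
\]
\end{definition}

\noindent\textbf{An estimator based on aging lineages}\\[4pt]
Consider scheme (D) and fix $a\ge2$. Let $\vartheta\in(0,1)$ be the harmonic measure of the segment $[i,2i]$, seen from the point $1$, in the half-disc $\{\Re z>0,\ |z|<3\}$. Put
\[
\Delta=\frac T{20},\qquad B=\alpha\Delta,\qquad
k=\Big\lfloor\frac{\vartheta RT}{600(a+1)\log T}\Big\rfloor,\qquad
\Lambda=\frac{k\sqrt{\log T}}{\sigma}.
\]
For a cell $v$, write $v_j=v0^j$ and let $E_v$ be the event
\begin{equation}\label{eq:E}
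\max_{1\le j<k}\zeta_{v_j}\le1,\qquad Y_v^-\le4B,\qquad
\frac1k\sum_{j=1}^k\big(Y_{v_j}-\alpha(b_{v_j}-d_v)\big)\ge3B .
\end{equation}
This event tests whether $S_v\ge3B$. The test seldom succeeds, since the toxicity usually disperses. But dispersal can only lower the average in \eqref{eq:E}, so false positives are as rare as with $k$ measurements of $S_v$.

Now take $t_0=T/2$. For $u\in V_{t_0}$, write $w=u0^m$ and $v=w0$. For $\lambda\in[\Lambda,2\Lambda]$ and $s\in[0,\Delta]$, set $p_s=e^{-Rs}(1-e^{-R\delta})$ and
\begin{align*}
\Phi_v(\lambda)&=\frac\alpha R\,e^{R\zeta_v}\,e^{-i\lambda(\alpha\zeta_v-3B)}\,\id_{\{\zeta_v\le5\Delta\}}\,\id_{E_v},\\
U_u(\lambda,s)&=\frac{\id_{\{b_w\le t_0+\delta\}}}{p_*}\;\frac{\id_{\{s\le\zeta_w\le s+\delta\}}}{p_s}\;\id_{\{Y_w\le B/4\}}\;\Phi_v(\lambda).
\end{align*}
The variable $U_u$ is a function of the data, since $t_0+6\Delta+2\delta+k\le T$. For $0\le y\le B\Lambda$, define $f_y\in\mathbb L^2[\Lambda,2\Lambda]$ by
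\[
f_y(\lambda)=\frac1{N_{t_0}}\sum_{u\in V_{t_0}}U_u\Big(\lambda,\frac y{\alpha\lambda}\Big).
\]
We shall see that $f_y$ is close to $h^*(y)$ times an unknown function which does not depend on $y$. That function is therefore estimated by $f_0$.

\begin{definition}
Let $\check h=1+\sum_j\check\theta_je_j$, where the sum is over $j\ge1$ with $2\pi j\le B\Lambda$, and $\check\theta_j/\sqrt2$ is the point of $[-1,1]$ nearest to $\Re\langle f_{2\pi j},f_0\rangle/\|f_0\|_2^2$. We set $\check\theta_j=0$ if $\|f_0\|_2=0$.
\end{definition}

\noindent\textbf{Upper and lower bounds}\\[4pt]
Neither estimator depends on $\beta$ or $L$.

\begin{theorem}\label{th:up}
Let $\beta,L>0$ and $T\to\infty$.
\begin{itemize}
\item[i)] In both schemes, $\sup_{h\in\W(\beta,L)}\E\|\hat h-h\|_2^2\le(1+o(1))L^2\Omega_T^{-2\beta}$. Here $\Omega_T^{-2}$ equals $384\sigma^2/(\alpha^2RT^4)$ in (M) and $32\sigma^2/(\alpha^2RT^3)$ in (D).
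\item[ii)] In scheme (D), for $a\ge2$, $\ \sup_{h\in\W(\beta,L)\cap\A(a)}\E\|\check h-h\|_2^2\le C(\log T/T^4)^\beta$.
\end{itemize}
\end{theorem}

The next theorem shows that nothing substantial is gained by using the rest of the tree.

\begin{theorem}\label{th:low}
Let $\beta,L>0$ and $T\to\infty$.
\begin{itemize}
\item[i)] In scheme (M), $\ \Risk_T(\W(\beta,L))\ge(1-o(1))\,L^2\big(384\sigma^2/(\alpha^2RT^4)\big)^\beta$.
\item[ii)] In scheme (D), for $a\ge2$, $\ \Risk_T(\W(\beta,L)\cap\A(a))\ge c\,(\log T/T^4)^\beta$.
\item[iii)] In scheme (D), suppose that some continuous symmetric density $h_0$ vanishes near $0$ and $1$ and satisfies $|h_0|_\beta<L$. Then $\Risk_T(\W(\beta,L))\ge c\,T^{-3\beta}$.
\end{itemize}
\end{theorem}

Thus $\hat h$ is asymptotically minimax in scheme (M), constant included. In scheme (D) with integer smoothness, every Sobolev ball falls under one of the two rates.

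\begin{theorem}\label{th:radius}
Let $\beta\ge1$ be an integer and $L_\beta=\sqrt{(2\beta)!\,(2\beta+1)!}\,/\beta!$. In scheme (D),
\[
\Risk_T(\W(\beta,L))\asymp
\begin{cases}
(\log T/T^4)^\beta&\text{if }0<L\le L_\beta,\\
T^{-3\beta}&\text{if }L>L_\beta.
\end{cases}
\]
\end{theorem}

\section{Examples and discussion}

Every kernel bounded away from zero belongs to some $\A(a)$. This is the assumption under which the mean age is studied in \cite{Hoang}. Every symmetric finite mixture of Beta densities also belongs to some $\A(a)$, which covers the kernels simulated there. For $\beta=1$ the critical radius is $2\sqrt3$, the seminorm of the $\Beta(2,2)$ density. Compressing this density slightly towards $1/2$ is enough to enter the slow regime.

The constant $384$ has the following interpretation. About $e^{R(T-2s-3t)}$ cells live for a time $s$ and have two daughters which are both observed for a time $t$. Each gives $\Gamma$ with an error of variance about $\sigma^2/(2\alpha^2s^2t)$. Together they reveal the frequencies $\omega$ with $\sigma^2\omega^2<2\alpha^2Rs^2t(T-2s-3t)$. The right-hand side is largest for $s=T/4$ and $t=T/12$, where it equals $\alpha^2RT^4/384$.

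The results are asymptotic, with $\sigma$ fixed. The estimators use very rare configurations and serve to show that the lower bounds are attained. We do not propose them for moderate $T$, and we report no simulations. In scheme (D) we do not identify the exact constants, nor a critical radius for non-integer $\beta$.

\section{Proofs}

\subsection{Proof of Proposition \ref{pr:age}}

\textit{i)} Let $f(x)=e^{2rx/\alpha}$ and $M(t)=\E\sum_{u\in V_t}f(X^u_t)$, which is finite since $X_t^u\le x_0+\alpha t$. By the dynamics and the symmetry of $h$,
\[
M'(t)=\E\sum_{u\in V_t}f(X^u_t)\Big(2r-R+2R\int_0^1e^{-2r(1-\gamma)X^u_t/\alpha}h(\gamma)d\gamma\Big).
\]
The integral is at most $\min\{1,\alpha K/(2rX_t^u)\}$. As $2r-R<R$, each summand is at most $Rf(X^u_t)+C$. Hence $M'(t)\le RM(t)+Ce^{Rt}$ and $M(t)\le C(1+t)e^{Rt}$. Each cell divides at rate $R$, so the expectation in i) equals $R\int_0^Te^{R(T-t)}M(t)dt\le CT^2e^{RT}$.

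\textit{ii)} Draw a random line $u=w_0,w_1,\dots$ by choosing each daughter with probability equal to the fraction she inherits. This is the tagged fragment \cite{Bertoin}. Given the population, the line visits $w$ with probability $p(u,w)$. So $Q_u$ is the conditional expectation of
\[
\tilde Q=\sum_{n\ge0}p(u,w_n)\mu_{w_n},
\]
and by Jensen's inequality it suffices to bound the exponential moments of $\tilde Q$. This is a perpetuity of the kind studied in \cite{GG}, and here its law is explicit. The fractions along the line are i.i.d.\ with density $2\gamma$, so that their negative logarithms are exponential with parameter $2$. The points $p(u,w_n)$, $n\ge1$, thus form a Poisson process on $(0,1)$ with intensity $2\,dp/p$. The lifetimes $\zeta_{w_n}$ are i.i.d.\ exponential and independent of these points. Campbell's formula gives, in (M) and (D) respectively,
\begin{align*}
\E[e^{r\tilde Q}]&=\frac1{1-r/R}\exp\Big(2\int_0^1\Big(\frac1{1-rp/R}-1\Big)\frac{dp}p\Big)=(1-r/R)^{-3},\\
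\E[T^{\tilde Q/2}]&=T\exp\Big(2\int_0^1(T^p-1)\frac{dp}p\Big)\le Te^{2(T-1)}\le e^{3T}.
\end{align*}

\textit{iii)} The numbers $p(u,w)$ with $|w|=|u|+n$ sum to $1$, and each is at most $(1-\epsilon)^n$. Hence $Q_u\le2\sum_{n\ge0}(1-\epsilon)^n$. \qed

\subsection{Proof of Proposition \ref{pr:young}}

After $t_0$, the divisions along the line $u,u0,u00,\dots$ form a Poisson process of rate $R$. So $p_*$ is the probability that a Poisson variable of mean $R\delta$ is at least $m$, and $p_*\ge e^{-R\delta}(R\delta)^m/m!\ge\exp(-CT^{2/3})$. If $w$ is rejuvenated, then
\[
\xi_w\le(x_0+\alpha T)\prod_{j=0}^{m-1}\Gamma_{u0^j}+\alpha\delta .
\]
Given $\F_{t_0}$ and the lifetimes, these $m$ fractions are independent with mean $1/2$. \qed

\subsection{Proof of Theorem \ref{th:up} i)}

Write $\theta_j=\theta_j(h)$. For $h\in\W(\beta,L)$ and any series estimator with cutoff $\Omega$, Parseval's identity gives
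\begin{equation}\label{eq:pars}
\E\Big\|1+\sum_{2\pi j\le\Omega}\hat\theta_je_j-h\Big\|_2^2\le\sum_{2\pi j\le\Omega}\E(\hat\theta_j-\theta_j)^2+L^2\Omega^{-2\beta}.
\end{equation}
Our cutoffs are at most $CT^2$, and $\delta$ decays faster than any power of $T$. So it suffices to prove, for each retained $j$, that
\begin{equation}\label{eq:coef}
\E(\hat\theta_j-\theta_j)^2\le CT^4\delta^2 .
\end{equation}

Condition on $\F_{t_0}$ and on all the lifetimes. Then $\mathcal O$ is fixed, the $\tilde\Gamma_w$ are independent, and
\[
\tilde\Gamma_w=\Gamma_w+\Big(\Gamma_w-\frac12\Big)\frac{\xi_w}{\alpha\zeta_w}+\tau_wZ_w,\qquad \tau_w^2\le\frac{8\sigma_T^2}{\alpha^2T^2}=\frac{RT}{4\Omega_T^2},
\]
where $Z_w$ is standard Gaussian and independent of $(\Gamma_w,\xi_w)$. We have $\E\cos(y(x+\tau Z))=e^{-y^2\tau^2/2}\cos(yx)$, and $e_j$ is Lipschitz with constant $CT^2$. By Proposition \ref{pr:young}, the conditional bias of $\hat\theta_j$ is at most $CT^2\delta$ when $n=\#\mathcal O\ge1$. Its conditional variance is then at most $2V/n$, where $V=\exp(RT/4-RT^{3/4}/4)$. When $n=0$ the squared error is at most $2$. Therefore
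\[
\E(\hat\theta_j-\theta_j)^2\le CT^4\delta^2+4V\,\E\Big[\frac1{n+1}\Big].
\]
Given $\F_{t_0}$, $n$ is binomial with parameters $N_{t_0}$ and $p=p_*(1-e^{-R})e^{-5RT/12}$. By \eqref{eq:N},
\[
\E\Big[\frac1{n+1}\Big]\le\frac1p\,\E\Big[\frac1{N_{t_0}}\Big]\le\exp\big(-RT/4+CT^{2/3}\big).
\]
The variance term is thus at most $\exp(-cT^{3/4})\le\delta^2$, which proves \eqref{eq:coef}. \qed

\subsection{Proof of Theorem \ref{th:up} ii)}

Let $h\in\A(a)$. For $x\ge0$, let $\varrho(x)$ be the probability of $E_v$ when $v$ divides with toxicity $x$. Define the entire function
\[
F(z)=\int_{2B}^{5B}\varrho(x)e^{-z(x-3B)}dx,
\]
and let $F_0(\lambda)=F(i\lambda)$ for $\lambda\in[\Lambda,2\Lambda]$. Put $\tau^2=\sigma^2/k$, so that $\tau^2\Lambda^2=k\log T$.

A division can only decrease the toxicity along a line, so $\xi_{v_j}-\alpha(b_{v_j}-d_v)\le x$ for all $j$. The third and second conditions in \eqref{eq:E} therefore give, respectively,
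\begin{equation}\label{eq:tails}
\varrho(x)\le e^{-(3B-x)^2/(2\tau^2)}\quad(x\le3B),\qquad\qquad \varrho(x)\le e^{-(x-4B)^2/(2\sigma^2)}\quad(x\ge4B).
\end{equation}

\begin{lemma}\label{le:resp}
Uniformly over $h\in\A(a)$, we have $\|F_0\|_2^2\ge e^{-R\Delta}$.
\end{lemma}

\begin{proof}
Let $3B+1/\Lambda\le x\le4B$. Suppose that $\zeta_{v_j}\le1$ for $1\le j<k$, and that $\Gamma_{v_j}\ge1-T^{-3}$ for $0\le j<k$. By symmetry of $h$, this has probability at least $(1-e^{-R})^kT^{-3ak}$. The $k$ divisions then remove at most $kT^{-3}(4B+\alpha k)\le1/\Lambda$ from the line, so that $\xi_{v_j}-\alpha(b_{v_j}-d_v)\ge3B$ for $1\le j\le k$. The event $E_v$ then occurs as soon as $\varepsilon_v^-\le0$ and $\sum_{j=1}^k\varepsilon_{v_j}\ge0$, which has probability $1/4$. Hence $\varrho(x)\ge T^{-4ak}$. Integrating over $[3B+1/\Lambda,3B+2/\Lambda]$, we get
\[
F(\Lambda)\ge e^{-2}\Lambda^{-1}T^{-4ak}\ge T^{-5ak}.
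\]
On the other hand, for $0\le\Re z\le3\Lambda$, the first bound in \eqref{eq:tails} gives
\[
|F(z)|\le2B+\int_{\mathbb R}e^{3\Lambda y-y^2/(2\tau^2)}dy=2B+\sqrt{2\pi}\,\tau\,T^{9k/2}\le T^{5k}.
\]

We use the two-constants theorem \cite[Section 4.3]{Ransford} in the following form. Let a function be holomorphic near the closed half-disc $\{\Re z\ge0,\ |z|\le3\}$, with modulus at most $M_1$ on it and at most $M\le M_1$ on $[i,2i]$. Then its modulus at $1$ is at most $M^\vartheta M_1^{1-\vartheta}$. Applying this to $z\mapsto F(\Lambda z)$ with $M=\max|F_0|$ and $M_1=T^{5k}$, we obtain
\[
M\ge T^{-5(a+1)k/\vartheta}\ge e^{-RT/120}=e^{-R\Delta/6}.
\]
Finally $M\le3B$ and $|F_0'|\le3B^2$. So $|F_0|\ge M/2$ on a subinterval of $[\Lambda,2\Lambda]$ of length $M/(6B^2)$, and $\|F_0\|_2^2\ge M^3/(24B^2)\ge e^{-R\Delta}$.
\end{proof}

\noindent\textbf{The mean of $f_y$.} Let $u\in V_{t_0}$, $w=u0^m$ and $v=w0$. Given the population and the measurements up to the birth of $v$, the expectation of $\Phi_v(\lambda)$ is
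\[
\alpha\int_0^{5\Delta}e^{-i\lambda(\alpha t-3B)}\varrho(\xi_v+\alpha t)\,dt
=e^{i\lambda\xi_v}\int_{\xi_v}^{\xi_v+5B}e^{-i\lambda(x-3B)}\varrho(x)\,dx .
\]
Its modulus is always at most $5B$. If $\xi_v\le2B$, the interval of integration contains $[2B,5B]$, and by \eqref{eq:tails} the expression equals $e^{i\lambda\xi_v}F_0(\lambda)+O(e^{-cT^2})$.

Let $\P'$ and $\E'$ denote conditioning on $\F_{t_0}$, on $b_w\le t_0+\delta$ and on $\zeta_w\in[s,s+\delta]$. Recall that $\xi_v=\Gamma_w(\xi_w+\alpha\zeta_w)$. Under $\P'$, $\xi_v>2B$ implies $\xi_w>B/2$, so that $\P'(\xi_v>2B,\ Y_w\le B/4)\le e^{-cT^2}$. Consequently
\[
\E[U_u(\lambda,s)\,|\,\F_{t_0}]=F_0(\lambda)\,\E'\big[\id_{\{Y_w\le B/4\}}e^{i\lambda\xi_v}\big]+O(e^{-cT^2}).
\]
By Proposition \ref{pr:young}, $\E'|\xi_v-\alpha s\Gamma_w|\le CT\delta$ and
\[
\P'(Y_w>B/4)\le\P'(\xi_w>B/8)+e^{-cT^2}\le C\delta .
\]
Since $\lambda\le CT$ and $\Gamma_w$ has density $h$ under $\P'$, it follows that
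\begin{equation}\label{eq:mean}
\E[f_y(\lambda)\,|\,\F_{t_0}]=F_0(\lambda)\big(h^*(y)+O(T^2\delta)\big)+O(e^{-cT^2}).
\end{equation}
The bounds on the error terms are deterministic and uniform in $y$, $\lambda$ and $h$.

\medskip\noindent\textbf{The variance of $f_y$.} Given $\F_{t_0}$, the variables $U_u(\lambda,s)$ are independent, with second moments at most $p_*^{-1}p_s^{-1}(\alpha/R)^2e^{5R\Delta}\le e^{6R\Delta+o(T)}$. As $t_0=10\Delta$, \eqref{eq:N} shows that the conditional variance of $f_y(\lambda)$ has expectation at most $e^{-3R\Delta}$.

\medskip\noindent\textbf{Conclusion.} Let $\rho_y=\|f_y-h^*(y)F_0\|_2/\|F_0\|_2$. By \eqref{eq:mean}, the variance bound and Lemma \ref{le:resp},
\[
\E[\rho_y^2]\le CT^4\delta^2+C\Lambda e^{R\Delta}\big(e^{-cT^2}+e^{-3R\Delta}\big)\le CT^4\delta^2 .
\]
Recall that $h^*(0)=1$ and $|h^*|\le1$. If $\rho_0\le1/2$, then
\[
\Big|\frac{\langle f_y,f_0\rangle}{\|f_0\|_2^2}-h^*(y)\Big|\le\frac{\|f_y-h^*(y)f_0\|_2}{\|f_0\|_2}\le2(\rho_y+\rho_0).
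\]
If $\rho_0>1/2$, we use $|\check\theta_j-\theta_j|\le2\sqrt2$. Since $\theta_j=\sqrt2\,\Re h^*(2\pi j)$, in both cases $|\check\theta_j-\theta_j|\le4\sqrt2(\rho_{2\pi j}+\rho_0)$. So $\check\theta_j$ satisfies \eqref{eq:coef}. We conclude by \eqref{eq:pars}, because $B\Lambda\asymp T^2/\sqrt{\log T}$. \qed

\subsection{Proof of Theorem \ref{th:low}}

Write $P_h$ for the law of the data and $\TV$ for the total variation distance.

\medskip\noindent\textbf{Construction of the two hypotheses.} Let $h_0\equiv1$ in cases i) and ii), and let $h_0$ be the given density in case iii). Choose $\gamma_0\in(0,1)$ with $h_0(\gamma_0)>0$. For a small $\epsilon_0>0$, let $\phi$ be the density of $\epsilon_0\sum_{n\ge1}n^{-5/4}\chi_n$, where the $\chi_n$ are independent and uniform on $[-1,1]$. This is the classical construction of Ingham \cite{Ingham}. The function $\phi$ is even and supported in $[-5\epsilon_0,5\epsilon_0]$. Its Fourier transform is a product in which at least $\lfloor(\epsilon_0|y|/e)^{4/5}\rfloor$ factors have modulus at most $1/e$.

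Let $\psi$ be the positive multiple of $\phi(\cdot-\gamma_0)+\phi(\cdot-1+\gamma_0)$ with $\|\psi\|_2^2=2$. It is smooth and symmetric, and
\begin{equation}\label{eq:psi}
|\psi^*(y)|\le Ce^{-|y|^{3/4}}.
\end{equation}
We fix $\epsilon_0$ so small that the $2\epsilon_0$-neighbourhood of the support of $\psi$ lies in $(0,1)$, and $h_0\ge c$ on it.

Fix $0<A<L-|h_0|_\beta$. For $\omega=\omega_T\in2\pi\mathbb N$ with $\omega\ge T^{3/2}$, set
\[
g(\gamma)=A\,\omega^{-\beta-1}\frac d{d\gamma}\big(\psi(\gamma)\sin(\omega\gamma)\big),\qquad h_\pm=h_0\pm g .
\]
The function $g$ is symmetric, has integral zero, and satisfies $\|g\|_\infty\le C\omega^{-\beta}$. So $h_\pm$ are uniformly bounded symmetric densities. Moreover
\begin{equation}\label{eq:g}
|g^*(y)|=\frac A2\,\omega^{-\beta-1}|y|\,|\psi^*(y-\omega)-\psi^*(y+\omega)|,
\end{equation}
and hence
\[
|g|_\beta^2=\frac{A^2}2\sum_{n\in\mathbb Z,\ 2\pi n>-\omega}\Big(1+\frac{2\pi n}\omega\Big)^{2\beta+2}|\psi^*(2\pi n)-\psi^*(2\pi n+2\omega)|^2 .
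\]
By \eqref{eq:psi}, dominated convergence and Parseval's identity, this tends to $A^2$. The same computation with the exponent $2$ gives $\omega^{2\beta}\|g\|_2^2\to A^2$. Thus $h_\pm\in\W(\beta,L)$. When $h_0\equiv1$ we also have $h_\pm\ge1/2$, so $h_\pm\in\A(a)$ for all $a\ge2$.

Any estimator satisfies $\|\hat h_T-h_+\|_2^2+\|\hat h_T-h_-\|_2^2\ge2\|g\|_2^2$. Integrating against $\min(P_{h_+},P_{h_-})$ gives
\begin{equation}\label{eq:lecam}
\max_{h\in\{h_+,h_-\}}\E\|\hat h_T-h\|_2^2\ge(1-o(1))\,A^2\omega^{-2\beta}\big(1-\TV(P_{h_+},P_{h_-})\big).
\end{equation}
Let $h_1$ be either of $h_\pm$. It remains to choose $\omega$ so that $\TV(P_{h_0},P_{h_1})\to0$.

\medskip\noindent\textbf{One division.} For $\nu>0$, let $q_0,q_1$ be the densities of $\Gamma+Z/\sqrt\nu$ when $\Gamma$ is independent of $Z$ and has density $h_0$, $h_1$ respectively. Put $\Hel^2(\nu)=\int(\sqrt{q_0}-\sqrt{q_1})^2$ and $\Hel^2(0)=0$.

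\begin{lemma}\label{le:one}
Fix $\eta\in(0,1)$. For all $\nu\ge0$, with the convention $e^{-\infty}=0$,
\[
\Hel^2(\nu)\le C\exp\big(-(1-\eta)^2\omega^2/\nu\big)+C\exp(-cT^{9/8}).
\]
\end{lemma}

\begin{proof}
Suppose first that $\nu\ge T^{9/8}$. We have $q_1-q_0=\pm g\star n_\nu$, where $n_\nu$ is the density of $Z/\sqrt\nu$. On the $\epsilon_0$-neighbourhood of the support of $\psi$ we have $q_0\ge c$, and we bound the integrand by $(q_1-q_0)^2/q_0$. Elsewhere we bound it by $|q_1-q_0|$. By Plancherel's theorem,
\[
\Hel^2(\nu)\le C\int_{\mathbb R}|g^*(y)|^2e^{-y^2/\nu}dy+\|g\|_1\,\P(|Z|\ge\epsilon_0\sqrt\nu).
\]
The last term is at most $C\exp(-cT^{9/8})$. The range $|y|\ge(1-\eta)\omega$ contributes at most $C\|g\|_2^2\exp(-(1-\eta)^2\omega^2/\nu)$. By \eqref{eq:psi} and \eqref{eq:g}, the range $|y|\le(1-\eta)\omega$ contributes at most $C\omega\exp(-2(\eta\omega)^{3/4})\le C\exp(-cT^{9/8})$.

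Adding independent noise cannot increase the Hellinger distance. So for $\nu<T^{9/8}$ we have $\Hel^2(\nu)\le\Hel^2(T^{9/8})\le C\exp(-cT^{9/8})$, where we used $\omega^2\ge T^3$.
\end{proof}

\noindent\textbf{The whole tree.} Let $\mu_w^T\le\mu_w$ be the time for which $w$ is monitored in $[0,T]$ in scheme (M), and the number of its measurements in scheme (D). For $d_u\le T$, set
\[
I_u=\sum_{j=0}^1\sum_{w\succeq uj}p(uj,w)^2\mu^T_w,\qquad \nu_u=\frac{S_u^2I_u}{\sigma^2}.
\]
At each time $t\ge d_u$, the numbers $p(uj,w)$ of the living cells $w\succeq uj$ sum to $1$. Hence
\begin{equation}\label{eq:I}
I_u\le Q_{u0}+Q_{u1}\ \text{ in both schemes},\qquad I_u\le2(T-d_u)\ \text{ in scheme (M)}.
\end{equation}

Consider the mixed model in which $\Gamma_u$ has density $h_1$ for $|u|<n$ and density $h_0$ for $|u|\ge n$. Let $\E_n$ be its expectation and $P^{(n)}$ the law of its data. Under $\E_{|u|}$, the pair $(d_u,S_u)$ has the same law as in the model with kernel $h_1$. The variables $Q_{u0},Q_{u1}$ are independent of each other and of this pair, and have the same law as in the model with kernel $h_0$.

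\begin{lemma}\label{le:tree}
Fix $\eta\in(0,1)$ and let
\[
\Sigma_T=\sum_u\E_{|u|}\Big[\id_{\{d_u\le T\}}\exp\big(-(1-\eta)^2\omega^2/\nu_u\big)\Big].
\]
If $T\,\Sigma_T\to0$, then $\TV(P_{h_0},P_{h_1})\to0$.
\end{lemma}

\begin{proof}
We have $P^{(0)}=P_{h_0}$. Let $G=\lceil6RT\rceil$. The data under $P^{(G)}$ and $P_{h_1}$ can be coupled to agree unless a cell of generation $G$ is born by time $T$. Hence $\TV(P^{(G)},P_{h_1})\le(2RT)^G/G!\le(e/3)^G\to0$.

To compare $P^{(n)}$ with $P^{(n+1)}$, add to the data all the lifetimes and all the $\Gamma_w$ with $|w|\ne n$. This cannot decrease the distance. The added variables have the same law in both models, and we condition on them. The measurements of generations at most $n$ then have the same law in both models, and are independent of the others. The others form independent blocks, one for each $u$ with $|u|=n$ and $d_u\le T$, consisting of the measurements of the strict descendants of $u$.

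Throughout its life, a cell $w\succeq uj$ has a toxicity which is a known affine function of $\Gamma_u$, with slope $(-1)^jS_u\,p(uj,w)$. The block of $u$ is therefore a Gaussian linear model with the single parameter $\Gamma_u$ and Fisher information $\nu_u$. If $\nu_u>0$, the least squares statistic is sufficient and is distributed as $\Gamma_u+Z/\sqrt{\nu_u}$. So the squared Hellinger distance between the two laws of this block is $\Hel^2(\nu_u)$.

The squared Hellinger distance is subadditive over independent blocks and dominates $\TV^2$. By Jensen's inequality,
\[
\TV(P^{(n)},P^{(n+1)})^2\le\sum_{|u|=n}\E_n\big[\id_{\{d_u\le T\}}\Hel^2(\nu_u)\big].
\]
The expected number of divisions in $[0,T]$ is less than $e^{RT}$. The Cauchy--Schwarz inequality and Lemma \ref{le:one} give
\[
\Big(\sum_{n<G}\TV(P^{(n)},P^{(n+1)})\Big)^2\le CG\big(\Sigma_T+e^{RT-cT^{9/8}}\big)\to0. \qedhere
\]
\end{proof}

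\noindent\textbf{Case i).} Fix $\eta\in(0,1)$. Let $\omega$ be the least element of $2\pi\mathbb N$ above $(1-\eta)^{-3}\Omega_T$, where $\Omega_T^2=\alpha^2RT^4/(384\sigma^2)$. Put $r=(1-\eta)R$ and $\kappa=(1-\eta)^2\sigma^2\omega^2$. The inequality between arithmetic and geometric means gives
\[
\frac\kappa{S_u^2I_u}+\frac{rS_u}\alpha+\frac{rS_u}\alpha+\frac{3rI_u}2\ \ge\ 4\Big(\frac{3\kappa r^3}{2\alpha^2}\Big)^{1/4}\ \ge\ (1-\eta)^{-1/4}RT .
\]
By \eqref{eq:I}, $3rI_u/2\le r(Q_{u0}+Q_{u1})+R(T-d_u)$. Using Proposition \ref{pr:age} i) for $h_1$ and ii) for $h_0$, we get
\begin{align*}
\Sigma_T&\le e^{-(1-\eta)^{-1/4}RT}\sum_u\E_{|u|}\Big[\id_{\{d_u\le T\}}\,e^{2rS_u/\alpha+R(T-d_u)}\,e^{r(Q_{u0}+Q_{u1})}\Big]\\
&\le C\eta^{-6}\,T^2\exp\big(RT-(1-\eta)^{-1/4}RT\big).
\end{align*}
So Lemma \ref{le:tree} applies, and \eqref{eq:lecam} gives
\[
\liminf_{T\to\infty}\Omega_T^{2\beta}\,\Risk_T(\W(\beta,L))\ge A^2(1-\eta)^{6\beta}.
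\]
Since $|h_0|_\beta=0$, we may let $A\uparrow L$ and $\eta\downarrow0$.

\medskip\noindent\textbf{Case ii).} Take $\eta=1/2$. By Proposition \ref{pr:age} ii) and Markov's inequality, the event $Q_{u0}+Q_{u1}>(12+4R)T/\log T$ has probability at most $e^{-2RT}$. It is independent of $d_u$. Outside it, $d_u\le T$ implies $\nu_u\le CT^3/\log T$, because $S_u\le x_0+\alpha T$. Choose $\omega\sim K_1T^2/\sqrt{\log T}$, with $K_1$ so large that $\omega^2/(4\nu_u)\ge2RT$ in that case. Then $\Sigma_T\le2e^{-RT}$, and we conclude by Lemma \ref{le:tree} and \eqref{eq:lecam}.

\medskip\noindent\textbf{Case iii).} Take $\eta=1/2$. By Proposition \ref{pr:age} iii), $d_u\le T$ implies $\nu_u\le CT^2$. With $\omega\sim K_2T^{3/2}$ and $K_2>1$ large, $\Sigma_T\le e^{-RT}$, and we conclude in the same way. \qed

\begin{remark}
We have $\|g^{(j)}\|_\infty\le C_jA\,\omega^{j-\beta}$ for every $j\ge0$. So for small $A$, the densities $1\pm g$ also satisfy on $(0,1)$ the H\"older condition of \cite{Hoang} with parameters $(\beta,L)$. The lower bounds $cT^{-4\beta}$ in (M) and $c(\log T/T^4)^\beta$ in (D) therefore hold on that class too.
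\end{remark}

\subsection{Proof of Theorem \ref{th:radius}}

Let $h_*(\gamma)=\frac{(2\beta+1)!}{(\beta!)^2}\gamma^\beta(1-\gamma)^\beta$ be the $\Beta(\beta+1,\beta+1)$ density. Its derivatives of order less than $\beta$ vanish at $0$ and $1$, and $h_*^{(2\beta)}\equiv(-1)^\beta L_\beta^2$. Integrating by parts,
\[
|h_*|_\beta^2=\|h_*^{(\beta)}\|_2^2=(-1)^\beta\int_0^1h_*\,h_*^{(2\beta)}=L_\beta^2 .
\]

\noindent\textbf{The case $L>L_\beta$.} Rescale $h_*$ to a density $h_0$ on $[\epsilon,1-\epsilon]$. Then $|h_0|_\beta=(1-2\epsilon)^{-\beta-1/2}L_\beta<L$ for small $\epsilon$. Theorems \ref{th:up} i) and \ref{th:low} iii) give the result.

\medskip\noindent\textbf{The case $L\le L_\beta$.} By Theorems \ref{th:up} ii) and \ref{th:low} ii), it suffices to show that $\W(\beta,L_\beta)\subset\A(a)$ for some $a\ge2$. The constants below depend only on $\beta$.

Let $h\in\W(\beta,L_\beta)$, $f=h-h_*$ and $q=\max_{0\le j<\beta}|h^{(j)}(0)|$. The Cauchy--Schwarz inequality applied to the cosine series gives $q\le C$. For $j<\beta$ we have $|f^{(j)}(0)|=|f^{(j)}(1)|\le q$. Integrate $\int_0^1h_*^{(\beta)}f^{(\beta)}$ by parts $\beta$ times. Since $h_*^{(2\beta)}$ is constant and $\int_0^1f=0$, only boundary terms remain, and they are at most $Cq$ in modulus. Hence
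\[
\|f^{(\beta)}\|_2^2=|h|_\beta^2-L_\beta^2-2\int_0^1h_*^{(\beta)}f^{(\beta)}\le Cq .
\]
Taylor's formula at $0$ gives $\|f\|_\infty\le C\sqrt q$, so that
\begin{equation}\label{eq:b1}
\int_0^th\ge c_1t^{\beta+1}-C_1\sqrt q\qquad(0<t\le1/2).
\end{equation}

Next, let $P$ be the Taylor polynomial of $h$ at $0$ of degree $\beta-1$. Then $|h(\gamma)-P(\gamma)|\le L_\beta\gamma^{\beta-1/2}$. The equivalence of norms on polynomials of degree less than $\beta$, applied to $P(s\,\cdot)$, gives $\int_0^s|P|\ge c_2\,q\,s^\beta$ for $s\le1$. As $h\ge0$,
\begin{equation}\label{eq:b2}
\int_0^sh\ge s^\beta\big(c_2q-L_\beta\sqrt s\big)\qquad(0<s\le1).
\end{equation}

Fix $t\le1/2$. If $C_1\sqrt q\le c_1t^{\beta+1}/2$, then \eqref{eq:b1} gives $\int_0^th\ge c_1t^{\beta+1}/2$. Otherwise $q\ge c_3t^{2\beta+2}$. We then apply \eqref{eq:b2} with $s=c_4t^{4\beta+4}\le t$, where $c_4\le1$ is chosen so that $L_\beta\sqrt{c_4}\le c_2c_3/2$. In both cases
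\[
\int_0^th\ge c\,t^{(2\beta+2)(2\beta+1)} .
\]
Since $t\le1/2$, the constant $c$ can be absorbed by increasing the exponent. Thus $h\in\A(a)$ for some $a$ depending only on $\beta$. \qed

\end{document}
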